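# A smoothing and regularization Newton method for $P_0$-NCP that needs only one nonsingular generalized Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the nonlinear complementarity problem with a continuously differentiable $P_0$-function. The standard rate theorem for smoothing and regularization Newton methods requires *every* matrix in a generalized Jacobian at the solution to be nonsingular. We give a method for which *one* nonsingular matrix at *one* solution is enough. Under this assumption it converges to a solution from any starting point. The asymptotic rate is superlinear, and quadratic if the Jacobian of the function is locally Lipschitz. Solutions may be degenerate and nonisolated, the solution set may be unbounded, and no error bound is assumed. The method solves one linear system per iteration and makes finitely many restarts, using constant shifts whose directions run through a dense sequence. For column sufficient Jacobians, and hence for monotone problems, we prove that no weaker condition on the Jacobian and the active sets guarantees superlinear convergence of any deterministic method. For isolated solutions of general $P_0$ problems, the exact condition of this kind is a rank condition, and the method attains it.

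**Keywords** Nonlinear complementarity problem · $P_0$-function · Smoothing and regularization Newton method · Degenerate solution · Superlinear/quadratic convergence · Lower bound

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

We write $S$ for its solution set. Throughout the paper, $F$ is a continuously differentiable $P_0$-function.

**Definition 1.1**

1. A square matrix $M$ is a $P_0$-matrix if it has no negative principal minor. It is column sufficient if $\xi_i(M\xi)_i\le0$ for all $i$ implies $\xi_i(M\xi)_i=0$ for all $i$.
2. $F$ is a $P_0$-function if, whenever $x\ne y$, some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. It is a $P$-function if this inequality can always be taken strict.

Newton methods that treat smoothing and regularization parameters as variables were developed by Sun [2], Qi, Sun and Zhou [3], and H.-D. Qi [4]. Regularization for $P_0$-functions was analysed by Facchinei and Kanzow [5]. Our starting point is the method of Ma [1], which rewrites (1.1) as an equation $H(\varepsilon,\mu,x)=0$. By [1, Theorems 4.2 and 5.1], its iterates are bounded and accumulate only at solutions if $S$ is nonempty and bounded. They converge superlinearly, or quadratically for Lipschitz $F'$, if moreover all $V\in\partial H(z^*)$ are nonsingular at an accumulation point $z^*$. This last hypothesis forces the solution to be unique.

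Several ways to relax these hypotheses are known. Zhao and Li [6] obtained a bounded trajectory for every solvable $P_*$ problem. Huang, Qi and Sun [7] replaced nonsingularity by strict complementarity for monotone linear problems. For nonlinear problems the usual substitute is an error bound: see Dan, Yamashita and Fukushima [8] for monotone NCPs, Fischer, Herrich, Izmailov and Solodov [9] for piecewise error bounds, and Lee and Wright [10] for Hölderian error bounds.

Three works are closest to ours. Daryina, Izmailov and Solodov [11] apply the Gauss–Newton method to the active equations under the rank condition (R) of Sect. 2. They also need an error bound at an isolated solution, in order to identify the active set by the technique of [12]. Fischer, Izmailov and Jelitte [13] study local attraction to critical solutions of piecewise smooth equations through individual smooth pieces. For projection onto a polyhedron, Ding, Feng and Li [14] use an extreme-point correction to obtain a nonsingular generalized Jacobian.

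We prove the following.

- The hypotheses "$S$ is bounded" and "all $V$ are nonsingular at an accumulation point" can be replaced together by "some $V$ is nonsingular at some solution". A modified method, with a dense sequence of shift directions, then converges globally with the rates of [1] (Theorem 5.1).
- If $S$ is only assumed nonempty and bounded, the global convergence property of [1] is retained (Theorem 4.1).
- Among conditions on the Jacobian and the active sets at a solution, the new hypothesis is the weakest possible when the Jacobian is column sufficient. For general $P_0$ Jacobians and isolated solutions the weakest condition is (R), and the same method attains it (Corollary 6.1).

To our knowledge, no earlier Newton method for $P_0$-NCP has the first property. It applies to problems that have no Hölderian error bound at any solution (Example 6.1). Conversely, an error bound does not imply our hypothesis, so the results of [8–10] are not contained in ours. Our rates are asymptotic, and we do not bound the work done before the fast phase begins.

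The method has two ingredients. First, $F$ is shifted by a small constant vector that dominates the regularization and the smoothing. Perturbing the constant term to reach a basic solution is classical for linear problems [15]. Here the $P_0$ property makes a whole open cone of shifts lead, from every starting point, to the solution that carries the nonsingular matrix. Second, the smoothing Newton equation is split into two parts and solved by regularized least squares, with a deliberately large smoothing parameter. This is a smoothed counterpart of the active-set steps in [8, 11]. Its analysis adapts the Levenberg–Marquardt estimate of Yamashita and Fukushima [16].

Section 2 compares the regularity conditions, and Sect. 3 states the algorithm. Sections 4 and 5 treat global convergence and rates. Section 6 contains examples and the lower bound, and Sect. 7 concludes.

We put $N=\{1,\dots,n\}$ and use the Euclidean norm. Minima of vectors are componentwise, and $r(x)=\|\min(x,F(x))\|$, so that $S=\{x:r(x)=0\}$. The principal submatrix of $M$ indexed by $J$ is $M_{JJ}$, and the empty matrix has determinant 1. The symbol $\partial$ denotes Clarke's generalized Jacobian [17].

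## 2 Preliminaries

We use the smoothed Fischer–Burmeister function

$$\phi(\mu,a,b)=a+b-\sqrt{a^2+b^2+2\mu^2}.$$

It satisfies

$$|\phi(\mu,a,b)-\phi(0,a,b)|\le\sqrt2\,|\mu|,\qquad |\phi(0,a,b)|\ge(2-\sqrt2)\,|\min(a,b)|. \tag{2.1}$$

The second inequality is due to Tseng [18]. The map used in [1] is

$$H(\varepsilon,\mu,x)=\Big(\varepsilon,\ \mu,\ \big(\phi(\mu,x_i,F_i(x)+\varepsilon x_i)\big)_{i\in N}\Big).$$

The Jacobian of a differentiable $P_0$-function on $\mathbb R^n$ is everywhere a $P_0$-matrix, and an affine map with a $P_0$-matrix is a $P_0$-function [19]. For $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_i)$, multilinearity of the determinant gives

$$\det(A+BM)=\sum_{J\subseteq N}\ \prod_{i\notin J}a_i\prod_{i\in J}b_i\ \det M_{JJ}. \tag{2.2}$$

Fix $\bar x\in S$. Put $M=F'(\bar x)$ and

$$\alpha=\{i:\bar x_i>0\},\qquad \beta=\{i:\bar x_i=F_i(\bar x)=0\},\qquad \gamma=\{i:F_i(\bar x)>0\}.$$

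The equations active at $\bar x$ and their zero set are given by

$$E(x)=\big(x_{\beta\cup\gamma},\,F_{\alpha\cup\beta}(x)\big),\qquad Z=\{x:E(x)=0\}.$$

We consider three conditions at $\bar x$.

- **(N)** At least one $V\in\partial H(0,0,\bar x)$ is nonsingular.
- **(R)** $E'(\bar x)$ has rank $n$.
- **(E)** There is $\kappa>0$ such that $\operatorname{dist}(x,Z)\le\kappa\|E(x)\|$ for all $x$ near $\bar x$.

Condition (R) is known as weak regularity [11]. Condition (E) concerns only the smooth system $E(x)=0$ and does not imply an error bound in terms of $r$.

**Lemma 2.1** *Let $\bar x\in S$.*

(a) *Condition (N) holds if and only if $M_{JJ}$ is nonsingular for some $J$ with $\alpha\subseteq J\subseteq\alpha\cup\beta$.*

(b) *(N) implies (R), and (R) implies (E).*

(c) *If $M$ is column sufficient, then (R) implies (N).*

*Proof* (a) Each row of $V\in\partial H(0,0,\bar x)$ lies in the generalized gradient of the corresponding component of $H$. By the chain rule [17], $V$ is block lower triangular with diagonal blocks $I_2$ and $A+BM$. Here $A$ and $B$ are diagonal, $a_i=0$ on $\alpha$, and $b_i=0$ on $\gamma$. Thus only sets $J$ with $\alpha\subseteq J\subseteq\alpha\cup\beta$ contribute to (2.2). If $\det V\ne0$, one of them has $\det M_{JJ}\ne0$.

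For the converse, let $V_0=\lim_{\mu\downarrow0}H'(0,\mu,\bar x)\in\partial H(0,0,\bar x)$. For this matrix, $(a_i,b_i)$ equals $(0,1)$ on $\alpha$, $(1,1)$ on $\beta$, and $(1,0)$ on $\gamma$. Hence

$$\det V_0=\sum_{\alpha\subseteq J\subseteq\alpha\cup\beta}\det M_{JJ}.$$

All terms are nonnegative, so one nonzero term makes $V_0$ nonsingular.

(b) Take $J$ as in (a). If $E'(\bar x)\xi=0$, then $\xi$ vanishes outside $J$ and $M_{JJ}\xi_J=0$. So $\xi=0$, which is (R). Under (R), differentiability gives $\|x-\bar x\|\le\kappa\|E(x)\|$ near $\bar x$ for some $\kappa$, and (E) follows.

(c) Let $\xi$ be in the kernel of the last diagonal block of $V_0$. Then

$$(M\xi)_\alpha=0,\qquad (M\xi)_\beta=-\xi_\beta,\qquad \xi_\gamma=0.$$

All products $\xi_i(M\xi)_i$ are nonpositive, so they vanish, and therefore $\xi_\beta=0$. Thus $E'(\bar x)\xi=0$, and (R) gives $\xi=0$. □

For $\mu>0$ let $\rho_i=(x_i^2+F_i(x)^2+2\mu^2)^{1/2}$. The partial derivatives of $\phi$ define the *weights*

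$$a_i(\mu,x)=1-\frac{x_i}{\rho_i},\qquad b_i(\mu,x)=1-\frac{F_i(x)}{\rho_i},$$

which lie in $(0,2)$. Let $A(\mu,x)$ and $B(\mu,x)$ be the corresponding diagonal matrices, and put

$$W(\mu,x)=\big(A(\mu,x)x,\ B(\mu,x)F(x)\big)\in\mathbb R^{2n}.$$

**Lemma 2.2** *Let $\mu>0$ and $x\in\mathbb R^n$.*

(a) *If $|x_i|\le L\mu$ and $|F_i(x)|\le L\mu$, then $a_i,b_i\ge1-L/\sqrt{L^2+2}>0$.*

(b) *If $x_i>0$, then $a_i\le(F_i(x)^2+2\mu^2)/(2x_i^2)$. If $F_i(x)>0$, then $b_i\le(x_i^2+2\mu^2)/(2F_i(x)^2)$.*

(c) *$r(x)\le3\|W(\mu,x)\|$.*

*Proof* Part (a) follows from $|x_i|/\rho_i\le|x_i|/\sqrt{x_i^2+2\mu^2}$. Part (b) follows from

$$a_i=\frac{F_i(x)^2+2\mu^2}{\rho_i(\rho_i+x_i)}.$$

The statements on $b_i$ are symmetric.

For (c), if $\min(x_i,F_i(x))<0$, the weight of the smaller entry exceeds 1. Otherwise both entries are nonnegative, and we use $a_i+b_i\ge2-\sqrt2$. In either case

$$(2-\sqrt2)\,|\min(x_i,F_i(x))|\le|a_ix_i|+|b_iF_i(x)|.$$

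Hence $r(x)\le(1+\sqrt2)\|W(\mu,x)\|$. □

## 3 Algorithm

For $t>0$ and $\|p\|\le1$, define

$$G_{t,p}(x)=F(x)+t^2x+tp,\qquad f_{t,p}(x)=\min(x,G_{t,p}(x)),$$

$$\Phi_{t,p}(x)=\big(\phi(t^2,x_i,(G_{t,p}(x))_i)\big)_{i\in N}.$$

The regularization and smoothing parameters both equal $t^2$, while the shift has order $t$.

To motivate the fast step, take $\varepsilon=0$ in $H$ and consider the Newton step that sends $\mu$ to zero. Since $\phi$ is positively homogeneous, its equation is

$$A(x+d)+B\big(F(x)+F'(x)d\big)=0,\qquad A=A(\mu,x),\quad B=B(\mu,x).$$

We ask instead that both summands be small. The *split step* at $(\mu,x)$ is the unique minimizer $d$ of

$$Q(d)=\|A(x+d)\|^2+\|B(F(x)+F'(x)d)\|^2+\mu^2\|d\|^2 .$$

It is found from the positive definite linear system

$$\big(A^2+F'(x)^TB^2F'(x)+\mu^2I\big)d=-A^2x-F'(x)^TB^2F(x). \tag{3.1}$$

The new pair is

$$x^+=x+d,\qquad \mu^+=\|W(\mu,x^+)\|+\mu^2>0. \tag{3.2}$$

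**Algorithm 3.1**

**Step 0** Choose $\delta,\sigma\in(0,1)$, a point $x^0\in\mathbb R^n$, and a sequence $\{p^k\}$ in the closed unit ball. Set $k=1$.

**Step 1** Put $t_k=2^{-k}$, $\Phi=\Phi_{t_k,p^k}$ and $x=x^{k-1}$. While $\|\Phi(x)\|>t_k^2$, solve $\Phi'(x)d=-\Phi(x)$ and replace $x$ by $x+\lambda d$, where $\lambda$ is the largest of $1,\delta,\delta^2,\dots$ satisfying

$$\|\Phi(x+\lambda d)\|\le(1-\sigma\lambda)\|\Phi(x)\|. \tag{3.3}$$

Call the final point $x^k$.

**Step 2** Put

$$\nu_0=t_k+r(x^k),\qquad \nu_i=\nu_0+\sqrt n\,\|(x^k_i,F_i(x^k))\|\quad(i\in N).$$

For $i=0,1,\dots,n$ in turn, make the following *run*. Start from $(\mu,x)=(\nu_i,x^k)$ and compute $d,x^+,\mu^+$ by (3.1)–(3.2). If

$$\|d\|\le k\mu\qquad\text{and}\qquad\mu^+\le\mu/2, \tag{3.4}$$

replace $(\mu,x)$ by $(\mu^+,x^+)$ and repeat. Otherwise discard the run.

**Step 3** If all $n+1$ runs have been discarded, increase $k$ by one and return to Step 1.

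We call Steps 1 and 2 with index $k$ *stage $k$*. If a run is never discarded, we call it the *final run*, and its stage is the last one. We omit a stopping test, since we study the infinite process. Each iteration solves one $n\times n$ linear system, and the iterations of a run need no line search.

The following assumption of [1] is used only where it is stated.

**Assumption 3.1** $S$ is nonempty and bounded.

The next two lemmas are standard in regularization methods; compare [1, 2, 5]. We include the proofs for completeness.

**Lemma 3.1** *The map $f_{t,p}$ is injective, and $\|f_{t,p}(x)\|\to\infty$ as $\|x\|\to\infty$.*

*Proof* Write $G=G_{t,p}$, which is a $P$-function. If $f_{t,p}(x)=f_{t,p}(y)=v$, then $(x-v,G(x)-v)$ and $(y-v,G(y)-v)$ are nonnegative complementary pairs. Hence $(x_i-y_i)(G_i(x)-G_i(y))\le0$ for all $i$, and so $x=y$.

Suppose that $\|y^j\|\to\infty$ while $f_{t,p}(y^j)$ stays bounded. Then $y^j$ is bounded below. Along a subsequence, each coordinate is either bounded or tends to $+\infty$. Let $\hat y^j$ be $y^j$ with the coordinates of the second kind set to zero. Apply the $P_0$ property to $y^j$ and $\hat y^j$. Along a further subsequence, it gives an index $i$ with $y_i^j\to+\infty$ and $F_i(y^j)\ge F_i(\hat y^j)$. Since $\hat y^j$ is bounded, $G_i(y^j)\to+\infty$. So the $i$th component of $f_{t,p}(y^j)$ tends to $+\infty$, a contradiction. □

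**Lemma 3.2** *Step 1 ends after finitely many iterations. With $c_0=(1+\sqrt{2n})/(2-\sqrt2)$, its output satisfies*

$$\|f_{t_k,p^k}(x^k)\|\le c_0t_k^2. \tag{3.5}$$

*Proof* We have $\Phi'(x)=D_1+D_2F'(x)$ with positive diagonal matrices $D_1,D_2$. By (2.2), this matrix is nonsingular. By (2.1) and Lemma 3.1, the level set $\{x:\|\Phi(x)\|\le\|\Phi(x^{k-1})\|\}$ is compact. On this set, $\|d\|\le c\|\Phi(x)\|$ for some constant $c$. Since $\Phi'$ is uniformly continuous on bounded sets,

$$\|\Phi(x+\lambda d)\|\le(1-\lambda+o(\lambda))\|\Phi(x)\|$$

uniformly on the level set. The step sizes in (3.3) are therefore bounded away from zero, and $\|\Phi\|$ decreases geometrically until the loop ends. Inequality (3.5) follows from (2.1). □

## 4 Global convergence

By Lemma 3.2, the algorithm either has a final run or performs infinitely many stages. We treat the two cases in that order.

**Lemma 4.1** *Let $\{(\mu_l,y^l)\}$ be a final run in stage $k$. Then $\mu_l\to0$, and $y^l$ converges to some $x^*\in S$ with*

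$$\|y^l-x^*\|\le2k\mu_l. \tag{4.1}$$

*Proof* By (3.4), $\mu_l\to0$ and $\sum_{j\ge l}\|y^{j+1}-y^j\|\le2k\mu_l$. This gives convergence and (4.1). By Lemma 2.2(c) and (3.2), $r(y^{l+1})\le3\mu_{l+1}$. Hence $r(x^*)=0$. □

**Theorem 4.1** *Suppose that there are infinitely many stages.*

(a) *Every accumulation point of $\{x^k\}$ solves (1.1).*

(b) *Under Assumption 3.1, $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,S)\to0$.*

(c) *If $\bar x$ is an isolated solution, then $x^k\to\bar x$.*

*Proof* The maps $f_k=f_{t_k,p^k}$ converge to $\min(x,F(x))$ uniformly on bounded sets. So (a) follows from (3.5).

For (b) and (c) we use a weak univalence argument, in the spirit of Gowda and Sznajder [20]. Let $\Omega$ be an open ball that contains a solution $\bar x$ and has no solution on its boundary. Let $m>0$ be the minimum of $r$ on that boundary, and put $D=\{v:\|v\|<m/2\}$.

For large $k$, we have $f_k(\bar x)\in D$, and $f_k$ maps no boundary point of $\Omega$ into $D$. The set

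$$D\cap f_k(\Omega)=D\cap f_k(\overline\Omega)$$

is then nonempty and closed in $D$. It is also open, by Lemma 3.1 and invariance of domain. Hence $D\subseteq f_k(\Omega)$. By (3.5), $f_k(x^k)\in D$ for large $k$, and injectivity gives $x^k\in\Omega$.

For (b), take $\Omega\supset S$. For (c), take a small ball about $\bar x$. In both cases, apply (a). □

The next theorem needs neither boundedness of $S$ nor isolatedness. It shows that suitable shifts lead to any given solution satisfying (N).

**Theorem 4.2** *Let $\bar x\in S$ satisfy (N). There is a nonempty open cone $C\subseteq\mathbb R^n$, depending only on $F'(\bar x)$ and $(\alpha,\beta,\gamma)$, with the following property. For every compact subset $P$ of $C$ contained in the closed unit ball, there are $\bar t,c_1>0$ such that, for all $x\in\mathbb R^n$,*

$$p\in P,\quad 0<t\le\bar t,\quad \|f_{t,p}(x)\|\le c_0t^2\qquad\Longrightarrow\qquad\|x-\bar x\|\le c_1t. \tag{4.2}$$

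*Proof* Take $J$ from Lemma 2.1(a) and put $K=N\setminus J$. For $p\in\mathbb R^n$, define $u=u(p)$ and $w=w(p)$ by

$$u_K=0,\qquad u_J=-M_{JJ}^{-1}p_J,\qquad w=Mu+p.$$

The map $p\mapsto(u_J,w_K)$ is a linear isomorphism. Hence

$$C=\{p:\ u_i(p)>0\text{ for }i\in J\cap\beta,\quad w_i(p)>0\text{ for }i\in K\cap\beta\}$$

is a nonempty open cone.

Consider the following system in $y$, with parameters $(\varepsilon,q,v)$:

$$y_K=v_K,\qquad F_J(y)+\varepsilon y_J+q_J=v_J. \tag{4.3}$$

When the parameters vanish, $y=\bar x$ is a solution. The Jacobian with respect to $y$ is nonsingular there, because $M_{JJ}$ is. The implicit function theorem gives a continuously differentiable solution $y(\varepsilon,q,v)$ near the origin. Its derivative with respect to $q$ at the origin is the map $u(\cdot)$.

Now let $p,t,x$ satisfy the left side of (4.2), with $t$ small. Put $v=f_{t,p}(x)$ and $y=y(t^2,tp,v)$. Since $\|v\|\le c_0t^2$,

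$$y=\bar x+tu(p)+o(t),\qquad G_{t,p}(y)=F(\bar x)+tw(p)+o(t), \tag{4.4}$$

uniformly in $p$ and $v$.

The strict inequalities defining $C$ hold with a uniform margin on $P$. Also $\bar x_\alpha>0$ and $F_\gamma(\bar x)>0$. So for all $t$ below some $\bar t$,

$$y_i>v_i\quad(i\in J),\qquad (G_{t,p}(y))_i>v_i\quad(i\in K).$$

Together with (4.3), this says that $f_{t,p}(y)=v=f_{t,p}(x)$. By Lemma 3.1, $x=y$. Now (4.4) gives (4.2). □

The same computation describes (N) in terms of stability. It asks for Lipschitz stability of $\bar x$ only along a non-null set of perturbation directions.

**Proposition 4.1** *Let $S(q)$ be the solution set of NCP($F+q$). A point $\bar x\in S$ satisfies (N) if and only if*

$$T=\Big\{p:\ \liminf_{t\downarrow0}\ t^{-1}\operatorname{dist}(\bar x,S(tp))<\infty\Big\}$$

*is not a Lebesgue null set.*

*Proof* Under (N), the preceding computation with $\varepsilon=0$ and $v=0$ shows that $y(0,tp,0)\in S(tp)$ for $p\in C$ and small $t$. Thus $C\subseteq T$.

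Conversely, let $p\in T$. Choose $t_j\downarrow0$ and $y^j\in S(t_jp)$ such that $(y^j-\bar x)/t_j$ converges to some $u$ and $J=\{i:y_i^j>0\}$ does not depend on $j$. Then $\alpha\subseteq J\subseteq\alpha\cup\beta$, and $u$ vanishes outside $J$. From $F_J(y^j)+t_jp_J=0$ we obtain $p_J=-M_{JJ}u_J$. If (N) fails, every such $M_{JJ}$ is singular, so $T$ lies in finitely many proper subspaces. □

## 5 Superlinear/quadratic convergence

We first estimate one split step. No regularity is assumed in this lemma.

**Lemma 5.1** *Let $\bar x\in S$ and $L>0$. Let $(\mu,x)\to(0,\bar x)$ subject to $\mu>0$ and $\operatorname{dist}(x,Z)\le L\mu$.*

(a) *We have $\|E(x)+E'(x)d\|+\mu\|d\|=o(\mu)$.*

(b) *If in addition $d=O(\mu)$, then $\mu^+=o(\mu)$, and eventually $\|E(x^+)\|\le2\mu^+$.*

*If $F'$ is Lipschitz near $\bar x$, both terms $o(\mu)$ can be replaced by $O(\mu^2)$.*

*Proof* Let $y$ be a point of $Z$ nearest to $x$. Then $\|x-y\|\le L\mu$, so $y\to\bar x$ and $E(x)=O(\mu)$.

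Call the weights $a_i$ for $i\in\beta\cup\gamma$ and $b_i$ for $i\in\alpha\cup\beta$ *active*. They are the weights that multiply the components of $E$. For $i\in\beta$, both weights are bounded away from zero by Lemma 2.2(a). For $i\in\alpha$, we have $b_i\to1$, and $a_i=O(\mu^2)$ by Lemma 2.2(b). The case $i\in\gamma$ is symmetric. So the active weights are bounded away from zero, and the others are $O(\mu^2)$.

Since $E(y)=0$, it follows that $Ay=O(\mu^2)$ and $BF(y)=O(\mu^2)$. Continuity of $F'$ gives

$$F(x)+F'(x)(y-x)=F(y)+o(\mu).$$

Therefore

$$Q(d)^{1/2}\le Q(y-x)^{1/2}=o(\mu).$$

Keeping in $Q(d)$ only the last term and the rows with active weights proves (a).

If $d=O(\mu)$, then (a) gives

$$E(x^+)=E(x)+E'(x)d+o(\mu)=o(\mu).$$

Now evaluate the weights at $(\mu,x^+)$. Since $\rho_i\ge\sqrt2\mu$ and $E(x^+)=o(\mu)$, all active weights tend to 1. The others are again $O(\mu^2)$. Hence eventually

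$$\tfrac12\|E(x^+)\|\le\|W(\mu,x^+)\|\le2\|E(x^+)\|+O(\mu^2).$$

With (3.2), this proves (b).

If $F'$ is Lipschitz near $\bar x$, both Taylor remainders are $O(\mu^2)$, and the last assertion follows. □

**Lemma 5.2** *Let $\bar x\in S$. Suppose either that (R) holds, or that (E) holds and $F'$ is Lipschitz near $\bar x$. Then there are $\eta>0$ and $k_1$, independent of $x^0$ and $\{p^k\}$, such that any stage $k\ge k_1$ with $\|x^k-\bar x\|\le\eta$ is the last stage.*

*Proof* Condition (E) holds in both cases. So Lemma 5.1, with $L=2\kappa$, applies to pairs $(\mu,x)\to(0,\bar x)$ that satisfy $\|E(x)\|\le2\mu$.

For these pairs, $d=O(\mu)$. Under (R), this follows from $E'(x)d=O(\mu)$, since the smallest singular value of $E'(x)$ is bounded away from zero near $\bar x$. In the other case, it follows from $\mu\|d\|=O(\mu^2)$.

By Lemma 5.1(b), there are thus $c\ge1$ and $\eta_1>0$ such that

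$$\|x-\bar x\|+2c\mu\le\eta_1,\qquad\|E(x)\|\le2\mu \tag{5.1}$$

imply

$$\|d\|\le c\mu,\qquad\mu^+\le\mu/2,\qquad\|E(x^+)\|\le2\mu^+.$$

In that case

$$\|x^+-\bar x\|+2c\mu^+\le\|x-\bar x\|+2c\mu,$$

so $(\mu^+,x^+)$ also satisfies (5.1). Consequently, if $k\ge c$, a run whose initial pair satisfies (5.1) is never discarded.

It remains to find such a pair in Step 2. Near $\bar x$, the value $\min(x_j,F_j(x))$ equals $F_j(x)$ for $j\in\alpha$ and $x_j$ for $j\in\gamma$. Let $i\in\beta$ maximize $\|(x_i^k,F_i(x^k))\|$, or let $i=0$ if $\beta$ is empty. Then $\|E(x^k)\|\le\nu_i$. Moreover, $\nu_i$ is arbitrarily small when $k$ is large and $x^k$ is close to $\bar x$.

So $(\nu_i,x^k)$ satisfies (5.1) for suitable $\eta$ and $k_1\ge c$. Either run $i$ or an earlier run of stage $k$ is therefore final. □

We can now prove the main theorem.

**Theorem 5.1** *Let $F$ be a continuously differentiable $P_0$-function, and let $x^0$ be arbitrary. Suppose that one of the following holds.*

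(i) *There is a solution $\bar x$ such that at least one $V\in\partial H(0,0,\bar x)$ is nonsingular. The sequence $\{p^k\}$ is dense in the unit ball or, more generally, has an accumulation point in the cone $C$ of Theorem 4.2.*

(ii) *There is an isolated solution satisfying (R).*

(iii) *Assumption 3.1 holds, $F'$ is locally Lipschitz, and every solution satisfies (E).*

*Then:*

(a) *Algorithm 3.1 has finitely many stages and a final run $z^l=(\mu_l,y^l)$.*

(b) *The whole sequence $\{z^l\}$ converges to $z^*=(0,x^*)$ for some $x^*\in S$.*

(c) *$\|z^{l+1}-z^*\|=o(\|z^l-z^*\|)$ and $\mu_{l+1}=o(\mu_l)$.*

(d) *If $F'$ is locally Lipschitz, then $\|z^{l+1}-z^*\|=O(\|z^l-z^*\|^2)$ and $\mu_{l+1}=O(\mu_l^2)$.*

*Proof* Suppose that there are infinitely many stages. We show that $\{x^k\}$ accumulates at a solution to which Lemma 5.2 applies.

In case (i), some compact subset $P$ of $C$, contained in the closed unit ball, contains $p^k$ for infinitely many $k$. By (3.5) and Theorem 4.2, $x^k\to\bar x$ along these indices. By Lemma 2.1(b), $\bar x$ satisfies (R). In case (ii), use Theorem 4.1(c). In case (iii), use Theorem 4.1(a) and (b).

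In each case Lemma 5.2 shows that some stage is the last, a contradiction. This proves (a). Lemma 4.1 then gives (b).

Let $k$ be the last stage. Apply Lemma 5.1 at the solution $x^*$, with the index sets of $x^*$. Its hypotheses hold along the final run: (4.1) gives $\operatorname{dist}(y^l,Z)\le2k\mu_l$, and (3.4) gives $d=O(\mu_l)$. Hence $\mu_{l+1}=o(\mu_l)$, and $\mu_{l+1}=O(\mu_l^2)$ if $F'$ is locally Lipschitz. Finally, (4.1) gives

$$\mu_l\le\|z^l-z^*\|\le(1+2k)\mu_l .$$

This proves (c) and (d). □

**Remark 5.1** With dense directions, case (i) includes every problem covered by [1, Theorem 5.1]. In this case the limit $x^*$ may differ from $\bar x$. In cases (ii) and (iii) the directions are arbitrary, and one may take $p^k=0$. Case (iii) includes every affine $P_0$ problem satisfying Assumption 3.1, since (E) always holds for affine $E$.

**Remark 5.2** Suppose that (N) holds at $\bar x$, and let $\omega>0$ be the fraction of the volume of the unit ball that lies in $C$. Choose $P$ in Theorem 4.2 with volume fraction at least $\omega/2$. By that theorem and Lemma 5.2, there is $k_0$, independent of $x^0$, such that any stage $k\ge k_0$ with $p^k\in P$ is the last. If the $p^k$ are independent and uniform in the ball, stage $k_0+m$ is therefore reached with probability at most $(1-\omega/2)^m$.

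This is the difference from restarting a local method at random points. Such restarts must hit a neighbourhood whose size depends on the nonlinearity of $F$. Here only $k_0$ depends on that size, while $\omega$ depends only on $F'(\bar x)$ and the index sets.

## 6 Examples and a lower bound

The examples in this section are worked by hand, and we report no numerical experiments. Let $h(s)=\operatorname{sign}(s)e^{-1/s^2}$, with $h(0)=0$. This function is $C^\infty$ and strictly increasing, and all its derivatives vanish at 0.

**Example 6.1** Let

$$F(x)=\big(x_2+h(\min(x_1-1,0)),\ \ 2-x_1,\ \ h(x_3),\ \ 0\big).$$

This map is $C^\infty$ and monotone, and

$$S=[1,2]\times\{0\}\times\{0\}\times[0,\infty).$$

So $S$ is unbounded, and every solution is nonisolated and degenerate. If the third coordinate of a solution is replaced by a small $s>0$, the distance to $S$ is $s$ and the residual is $h(s)$. Hence no bound $\operatorname{dist}(x,S)\le c\,r(x)^\theta$ with $\theta>0$ holds near any solution.

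At $\bar x=(2,0,0,0)$ we have $\alpha=\{1\}$ and $\beta=\{2,3,4\}$, and $J=\{1,2\}$ gives $\det M_{JJ}=1$. So Theorem 5.1(i) yields quadratic convergence, with

$$C=\{p:p_1<0,\ p_3>0,\ p_4>0\}.$$

The unshifted Tikhonov trajectory tends to the least-norm solution $(1,0,0,0)$, where (N), (R) and (E) all fail.

**Example 6.2** The algorithm of [1] has to be modified if only (N) is assumed. Let $n=1$ and $F(x)=x^3$. Condition (N) holds at the solution 0, with $J=\emptyset$.

Apply the algorithm of [1] with $\sigma\le1/2$, at a point where $x>0$ is small and $0<\varepsilon,\mu\le x^5$. The last component of $H$ is $x^3+O(x^5)$, and its derivative in $x$ is $3x^2+O(x^4)$. The changes in $\varepsilon$ and $\mu$ contribute $O(x^6)$ to the last Newton equation. So the unit step gives

$$x^+=\tfrac23x+O(x^3),\qquad \varepsilon^+,\mu^+=O(x^6).$$

It multiplies $\|H\|$ by $8/27+O(x^2)$ and is therefore accepted. The new point again satisfies $\varepsilon^+,\mu^+\le(x^+)^5$. From such starting points, the convergence is only linear, with ratio $2/3$.

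We now show that (R) cannot be weakened. By a *deterministic method* we mean a rule that generates points $y^0,y^1,\dots$, where each point is determined by the values of $F$ and of all its derivatives at the earlier points. The sequence includes all iterates and trial points. The proof adapts the adversary argument behind the optimality of bisection, due to Sikorski [21] and Sikorski and Trojan [22].

**Theorem 6.1** *Let $M$ be a $P_0$-matrix and $(\alpha,\beta,\gamma)$ a partition of $N$ for which (R) fails. That is, suppose some $\xi\ne0$ satisfies*

$$\xi_{\beta\cup\gamma}=0,\qquad(M\xi)_{\alpha\cup\beta}=0.$$

*Then, for every deterministic method, there is a $C^\infty$ $P$-function $F$ with the following properties.*

(a) *NCP($F$) has a unique solution $\bar x$. Its index sets are $(\alpha,\beta,\gamma)$, and $F'(\bar x)=M$.*

(b) *There is $c>0$ such that $\|y^j-\bar x\|\ge c\,(n+3)^{-j}$ for all $j$.*

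*If $M$ is positive semidefinite, then $F$ is strictly monotone.*

*Proof* Scale $\xi$ so that $\|\xi\|_\infty\le1$ and $\|M\xi\|_\infty\le1$. Let $x^\circ$ and $w^\circ$ be the indicator vectors of $\alpha$ and $\gamma$.

Suppose that $g:\mathbb R\to\mathbb R$ is $C^\infty$ and strictly increasing, with $g(s)=g'(s)=0$ for some $s\in[-1/2,1/2]$. Define

$$F_i(x)=w_i^\circ+\big(M(x-x^\circ)\big)_i+\begin{cases}\xi_i\,g\big((x_i-x_i^\circ)/\xi_i\big),&\xi_i\ne0,\\ h(x_i-x_i^\circ),&\xi_i=0.\end{cases}$$

The last term is strictly increasing in $x_i$. So $F$ is a $P$-function, and it is strictly monotone if $M$ is positive semidefinite. At $\bar x=x^\circ+s\xi$ we have $F(\bar x)=w^\circ+sM\xi$ and $F'(\bar x)=M$. Thus $\bar x$ is a solution with the required index sets. It is unique because $F$ is a $P$-function. This proves (a) for every such $g$.

We construct $g$ together with nested intervals $I_j=[s_j^-,s_j^+]$ of length $(n+3)^{-j}$. Put $\eta_j=e^{-j^2}$. Fix a strictly increasing $C^\infty$ map $\psi$ of $[0,1]$ onto itself whose derivatives of all positive orders vanish at both ends. Start with $I_0=[-1/2,1/2]$ and

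$$g(\tau)=\eta_0+h(\tau-s_0^+)\quad(\tau\ge s_0^+),\qquad g(\tau)=-\eta_0+h(\tau-s_0^-)\quad(\tau\le s_0^-).$$

Suppose that $g$ is defined outside the interior of $I_j$, and that this determines the information at $y^0,\dots,y^{j-1}$. Then $y^j$ is determined. Evaluation at $y^j$ involves $g$ only at the numbers

$$\tau_i=(y_i^j-x_i^\circ)/\xi_i\qquad(\xi_i\ne0),$$

of which there are at most $n$. Divide $I_j$ into $n+3$ equal closed intervals and remove the two outer ones. At least one of the remaining $n+1$ intervals has no $\tau_i$ in its interior. Take it as $I_{j+1}$.

On $[s_{j+1}^+,s_j^+]$, let $g$ be the rescaled copy of $\psi$ that rises from $\eta_{j+1}$ to $\eta_j$. On $[s_j^-,s_{j+1}^-]$, let it be the copy that rises from $-\eta_j$ to $-\eta_{j+1}$. All derivatives of positive order vanish at the junctions. So the information at $y^j$ is now fixed, whatever is chosen later.

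Let $s$ be the common point of the intervals, and put $g(s)=0$. Then $g$ is strictly increasing. On the two pieces added at step $j$,

$$|g^{(m)}|\le C_m\,e^{-j^2}(n+3)^{m(j+1)}\qquad(m\ge0),$$

with $C_m$ independent of $j$. Thus $g$ and all its derivatives tend to zero at $s$. It follows that $g$ is $C^\infty$ and $g'(s)=0$.

Finally, the numbers $\tau_i$ of step $j$ lie outside the interior of $I_{j+1}$, while $s\in I_{j+2}$. Hence $|\tau_i-s|\ge(n+3)^{-j-2}$, and

$$\|y^j-\bar x\|\ge\|\xi\|_\infty(n+3)^{-j-2}.$$

This proves (b). □

Call a deterministic method *superlinear on a class* if, for every problem in the class, $\|y^j-x^*\|^{1/j}\to0$ for some solution $x^*$. By Lemma 2.1(a), condition (N), like (R), depends only on $M$ and the index sets.

**Corollary 6.1** *Fix a $P_0$-matrix $M$ and a partition $(\alpha,\beta,\gamma)$. Let $\mathcal P$ be the class of problems with a $C^\infty$ $P_0$-function that have a solution with Jacobian $M$ and these index sets. Let $\mathcal P_{\rm iso}$ be the subclass in which that solution is isolated.*

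(a) *Some deterministic method is superlinear on $\mathcal P_{\rm iso}$ if and only if (R) holds.*

(b) *If $M$ is column sufficient, some deterministic method is superlinear on $\mathcal P$ if and only if (N) holds.*

*In both cases, whenever such a method exists, Algorithm 3.1 with dense directions converges quadratically on the whole class.*

*Proof* Sufficiency follows from cases (ii) and (i) of Theorem 5.1. Indeed, only finitely many points precede the final run, and that run uses one new point per iteration. Necessity follows from Theorem 6.1, together with Lemma 2.1(c) in case (b). □

## 7 Conclusions

For a continuously differentiable $P_0$-NCP, one nonsingular generalized Jacobian at one solution suffices for global and superlinear convergence of a restarted smoothing and regularization Newton method with dense shift directions. The rate is quadratic when $F'$ is locally Lipschitz. Among conditions on the Jacobian and the active sets, this hypothesis is optimal for deterministic methods when the Jacobian is column sufficient. For isolated solutions with general $P_0$ Jacobians, the rank condition (R) is optimal.

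We have not bounded the number of damped steps before the final run, and the cone of successful directions may be narrow. An adaptive choice of directions and a numerical assessment of the method remain open.
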